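\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\chol}{chol}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\osc}{osc}
\newcommand{\one}{\mathbf 1}
\newcommand{\eone}{\mathbf e_1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ah}{\widehat A}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\cB}{\mathcal B}

\title{Sharp scalability limits for\\ stochastic collocation BDDC algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic collocation version of the stochastic BDDC preconditioner of
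Tu and Zhang is analyzed as the number $N$ of subdomains grows. The setting is
their lognormal test problem on the unit square, with vertex constraints, fixed
$H/h$, fixed Karhunen--Lo\`eve truncations, and Gauss--Hermite or exact
quadrature. The estimates hold for almost every sample, with sample-dependent
constants. At every fixed polynomial degree $d\ge1$, the condition number is at
least $cN^2$ whenever the preconditioner is defined, although it is $O(N)$
without any preconditioner. For $d_0\le d\le\log N$, its exact order is
$(1+N\tau_d^2)^2$, where $\tau_d^2=\sigma^{2d+2}/((d+1)!\sqrt{d+1})$ and
$\sigma^2$ is the variance of the Gaussian field. This locates the degree needed
for scalability to within one, at $(1+o(1))\log N/\log\log N$. The inexact Schur
complement built from collocated Cholesky factors needs asymptotically twice
this degree to be positive definite. At fixed degree, for samples that satisfy
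a nondegeneracy condition, conjugate gradients need at least $c\sqrt N$ steps
for every nonzero nonnegative load that vanishes on an open set. For the same
samples, a rank-one correction in each subdomain restores a bounded condition
number.
\end{abstract}

\section{Introduction}

Monte Carlo simulation of diffusion in a random medium requires one elliptic
solve for each sample of the coefficient. Balancing domain decomposition by
constraints (BDDC) \cite{D03,MD03} is attractive for these solves because it is
scalable: for a fixed subdomain problem size, its condition number stays bounded
as the number $N$ of subdomains grows. Its local factorizations, however, have to
be recomputed for every sample.

Offline--online methods replace this work by the evaluation of surrogates. Local
polynomial chaos (PC) surrogates are used for the interface problem in
\cite{CMLRDK}, for preconditioning in \cite{RLCM}, and within FETI-DP in
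\cite{EG}. An offline--online Schwarz method for random defects is studied in
\cite{KMV}. Tu and Zhang \cite{TZ} construct PC surrogates of degree $d$ for the
components of BDDC, either by stochastic Galerkin (SG) or by stochastic
collocation (SC). Their condition number theorem \cite[Theorem~5.11]{TZ}
concerns SG on a fixed mesh as $d\to\infty$, and they indicate that SC can be
treated likewise. From experiments with up to $256$ subdomains, they conclude
that the two constructions behave alike and, for their first test problem, that
both are scalable once $d\ge5$.

In this paper, we determine how far these conclusions extend for the SC
construction. We keep the test problem of \cite{TZ}, fix the subdomain problem
size and the Karhunen--Lo\`eve (KL) truncations, and let $N$ grow. For almost
every sample, no fixed degree $d\ge1$ is scalable. The condition number is at
least $cN^2$, whereas it is $O(N)$ with no preconditioner and $O(1)$ with the
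mean-based one. For all degrees between a sample-dependent $d_0$ and $\log N$,
we prove matching upper and lower bounds,
\begin{equation}\label{eq:intro}
 \cond(M^{-1}S)\asymp(1+N\tau_d^2)^2,\qquad
 \tau_d=\frac{\sigma^{d+1}}{(d+1)^{1/4}\sqrt{(d+1)!}},
\end{equation}
with sample-dependent constants (Theorem~\ref{thm:cond}). The resulting critical
degree depends only on $N$ and $\sigma$ (Corollary~\ref{cor:degree}).

A large condition number need not slow down the conjugate gradient (CG) method,
so we also bound the iteration count. For nondegenerate samples and nonnegative
loads that vanish on an open set, at least $c\sqrt N$ steps are needed at fixed
degree. This is the order that suffices without preconditioning
(Theorem~\ref{thm:cg}). Finally, the inexact SC Schur complement of
\cite[Algorithm~1]{TZ} is indefinite with probability tending to one if first
$N\to\infty$ and then $d\to\infty$ (Theorem~\ref{thm:schur}). These results do not
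contradict the fixed-mesh theorem of \cite{TZ}. They show that an SC version of
it cannot be uniform in $N$.

The cause is that SC expands a Cholesky factor and an off-diagonal block
separately. The first scales like $\kappa^{1/2}$ and the second like $\kappa$,
where $\kappa$ is the coefficient. The two truncation errors do not cancel, and
the coarse basis fails to reproduce constants. The danger of inexact extensions
is known from B\"orgers \cite{Bo} and from Haase, Langer and Meyer \cite{HLM}. For
BDDC, Dohrmann \cite{D07} identified a null space property for approximate
solvers and showed how to enforce it; see also \cite{LW,KLR}. Our algebraic
Lemma~\ref{lem:matrix} is a BDDC form of the estimate in \cite{HLM}, and the
correction in Corollary~\ref{cor:repair} follows the idea of \cite{D07}. What is
new is the proof that the SC defect never disappears, its asymptotic form jointly
in $d$ and $N$, and the resulting bounds. Earlier lower bounds, surveyed in
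\cite{Br}, address deterministic preconditioners. The estimates of \cite{WZ}
for functions analytic in a fixed strip give root-exponential rates and do not
resolve the factorial scale $\tau_d$. For the CG bound, the usual
finite-propagation argument for one-level methods \cite{TW} is not available,
because the preconditioner has a global coarse solve. We recover it after a
M\"obius change of the spectral variable, using the weights of Combes and Thomas
\cite{CT}.

Section~2 fixes the model problem. Section~3 describes BDDC with inexact
components, and Section~4 the SC components. Section~5 contains the analysis.
In Section~6, the results are compared with the computations reported in
\cite{TZ}.

\section{A lognormal model problem and its discretization}

On $\Omega=(0,1)^2$, consider
\begin{equation}\label{eq:pde}
 -\nabla\cdot(\kappa\nabla u)=f\ \text{ in }\Omega,\qquad
 u=0\ \text{ on }\partial\Omega,\qquad \kappa=e^{a},
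\end{equation}
with $f\in L^2(\Omega)$. Let $(\lambda_j,a_j)$ be the orthonormal eigenpairs on
$\Omega$ of the covariance
\[
 \mathcal C(x,x')=\sigma^2\exp(-|x-x'|^2/l),\qquad \sigma,l>0 .
\]
As in \cite[Sections 5 and 6]{TZ}, the field is a truncated KL expansion,
\[
 a(x)=\sum_{j=1}^{M_{KL}}\sqrt{\lambda_j}\,a_j(x)\,\xi_j,\qquad \xi\sim N(0,I).
\]
A \emph{sample} is any $\xi\ne0$. For every sample, $a$ is analytic and not
constant. Indeed, $a=\int_\Omega\mathcal C(\cdot,x')w(x')\,dx'$ for some
$w\in L^2(\Omega)$. This function is analytic on $\mathbb R^2$ and tends to zero at
infinity, so it can be constant on $\Omega$ only if $\xi=0$. We write
$t(x)=a(x)/\sigma$.

We divide $\Omega$ into $N=H^{-2}$ squares $\Omega^{(i)}$ of side $H$. Each of
them is divided into $n^2$ squares of side $h$, which are cut into two triangles.
The integer $n=H/h\ge2$ is fixed. We use linear elements and evaluate the
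coefficient at the barycenter $x_K$ of each triangle $K$. If $A_K$ is the element
matrix of the Laplacian, with the nodes on $\partial\Omega$ deleted, we set
\[
 \mathcal A^{(i)}[w]=\sum_{K\subset\Omega^{(i)}}w(x_K)A_K,\qquad
 A^{(i)}=\mathcal A^{(i)}[\kappa],\qquad \Ah^{(i)}=\mathcal A^{(i)}[1].
\]
The matrices $\Ah^{(i)}$ range over a finite set that does not depend on $N$.

The positive constants $c$ and $C$, and those implied by $O(\cdot)$ and $\asymp$,
may depend on the sample, $\sigma$, $l$, $n$ and the numbers of KL terms. They do
not depend on $N$ or on the subdomain. They depend on the degree $d$ only where
$d$ is said to be fixed. The Euclidean norm of nodal vectors and the spectral norm
are denoted by $\|\cdot\|$, and $|v|_B^2=v^TBv$.

\section{Domain decomposition and inexact BDDC algorithms}

The interface $\Gamma$ consists of cross points, which are the primal nodes
$\Pi$, and edge nodes $\Delta$. Within a subdomain, the index $c$ refers to its
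cross points, $I$ to its interior nodes, and $r$ to its interior and edge nodes
together. A subdomain is \emph{floating} if it does not touch $\partial\Omega$.
Elimination of the interior nodes gives the interface problem
\begin{equation}\label{eq:interface}
 Su=g .
\end{equation}
The exact coarse matrix $S_\Pi$ is assembled from
$S_\Pi^{(i)}=A^{(i)}_{cc}-A^{(i)}_{cr}(A^{(i)}_{rr})^{-1}A^{(i)}_{rc}$.

An inexact BDDC preconditioner is specified by three matrices in each subdomain,
\[
 B^{(i)}_{rr}\approx A^{(i)}_{rr},\qquad
 X^{(i)}\approx-(A^{(i)}_{rr})^{-1}A^{(i)}_{rc},\qquad
 S^{(i)}_{\Pi,P}\approx S^{(i)}_\Pi ,
\]
and by weights $D_i(x)\in[0,1]$ that sum to one over the two subdomains sharing an
edge node $x$. Any such weights are allowed, including the $\rho$-scaling of
\cite{TZ}. For a vector $w$ on $\Delta$, let $w^{(i)}$ equal $D_iw$ at the edge
nodes of $\Omega^{(i)}$ and zero at its interior nodes. For a vector $v$ on $\Pi$,
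let $v_c^{(i)}$ be its restriction to $\Omega^{(i)}$. Define a symmetric matrix $T$
on $\Delta$ and an extension $\Psi$ from $\Pi$ to $\Gamma$ by
\[
 w^TTw=\sum_i w^{(i)T}(B^{(i)}_{rr})^{-1}w^{(i)},\qquad
 (\Psi v)(x)=\sum_{i:\,x\in\partial\Omega^{(i)}}D_i(x)\,(X^{(i)}v^{(i)}_c)(x)
 \quad(x\in\Delta).
\]
With $S_{\Pi,P}$ assembled from the $S^{(i)}_{\Pi,P}$, the preconditioner
\cite[(3.9)--(3.12)]{TZ} is
\[
 M^{-1}=\begin{bmatrix}T&0\\0&0\end{bmatrix}+\Psi S_{\Pi,P}^{-1}\Psi^T .
\]
We call it \emph{defined} if $S_{\Pi,P}$ and all $B^{(i)}_{rr}$ are positive
definite. In that case, block factorization gives
\begin{equation}\label{eq:M}
 |u|_M^2=|u_\Pi|_{S_{\Pi,P}}^2+|u-\Psi u_\Pi|_{T^{-1}}^2 ,
\end{equation}
where $u-\Psi u_\Pi$, which vanishes on $\Pi$, is viewed as a vector on $\Delta$.
The extreme eigenvalues of $M^{-1}S$ are denoted by $\lmin$ and $\lmax$.

The \emph{defect} of the coarse basis is the nodal function
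\[
 \eps(x)=1-(\Psi\one)(x)
\]
at edge nodes shared by two floating subdomains, and $\eps(x)=0$ at all other
nodes of $\Gamma$. Here $\one$ is a vector of ones.

Let $\osc_i(u)$ be the oscillation of $u$ over the nodes of $\partial\Omega^{(i)}$,
with $u=0$ on $\partial\Omega$. Let $J$ extend a vector on $\Pi$ linearly along the
subdomain edges. The local matrices have bounded size and $\kappa\asymp1$, so
\begin{equation}\label{eq:osc}
 |u|_S^2\asymp\sum_i\osc_i(u)^2,\qquad
 c|Ju_\Pi|_S\le|u_\Pi|_{S_\Pi}\le|u|_S .
\end{equation}
Together with the Friedrichs inequality, this gives
\begin{equation}\label{eq:norms}
 cH\|u\|\le|u|_S\le C\|u\|,\qquad\text{and}\qquad
 \|u\|\le C|u|_S\ \text{ if }u_\Pi=0 .
\end{equation}
In particular, $\cond(S)\le CN$.

\section{Stochastic collocation BDDC algorithms}

\subsection{Local KL coordinates}

Fix the number $m\ge1$ of local KL terms. Let $(\lambda^{(i)}_j,a^{(i)}_j)$ be the
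leading orthonormal eigenpairs of $\mathcal C$ on $\Omega^{(i)}$. The kernel is
positive, so we may take $a_1^{(i)}>0$. The local modes $b^{(i)}(x)\in\mathbb R^m$
and the local coordinates $\xi^{(i)}\in\mathbb R^m$ of \cite[Algorithm~1]{TZ} are
\[
 b_j^{(i)}=\sqrt{\lambda_j^{(i)}}\,a_j^{(i)},\qquad
 \xi_j^{(i)}=\frac1{\sqrt{\lambda_j^{(i)}}}\int_{\Omega^{(i)}}a\,a_j^{(i)}\,dx .
\]

\begin{lemma}\label{lem:KL}
For $x$ in the closure of $\Omega^{(i)}$,
\[
 |b^{(i)}(x)|\le\sigma,\quad |b^{(i)}(x)-\sigma\eone|\le CH,\quad
 |\xi^{(i)}|\le|\xi|,\quad |\xi_1^{(i)}-t(x)|\le CH ,
\]
where $\eone$ is the first unit vector.
\end{lemma}
\begin{proof}
On $\Omega^{(i)}\times\Omega^{(i)}$ we have
$\sigma^2e^{-2H^2/l}\le\mathcal C\le\sigma^2$. The eigenvalue equation for the
positive function $a_1^{(i)}$ then gives $\lambda_1^{(i)}=\sigma^2H^2(1+O(H^2))$
and $a_1^{(i)}=H^{-1}(1+O(H^2))$. This proves the last estimate and
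$b_1^{(i)}=\sigma+O(H^2)$. Mercer's theorem gives $|b^{(i)}|^2\le\sigma^2$, hence
$\sum_{j\ge2}(b_j^{(i)})^2=O(H^2)$. Finally, $\xi^{(i)}=U\xi$ for a matrix $U$, and
$UU^T$ is the covariance of $\xi^{(i)}$. This covariance is the identity for the
untruncated field, and truncation decreases it. Thus $\|U\|\le1$.
\end{proof}

\subsection{The SC components}

Let $\psi_\alpha$, $\alpha\in\mathbb N_0^m$, be the Hermite polynomials that are
orthonormal for the standard Gaussian measure. The quadrature rule is left open
in \cite{TZ}. For each $d\ge1$, we fix a tensor Gauss--Hermite rule
$\langle\cdot\rangle_Q$ with $Q=Q(d)\ge d+1$ nodes per variable. Exact integration
is included as $Q=\infty$. For a function $F$ of $\eta\in\mathbb R^m$, set
\[
 L_dF=\sum_{|\alpha|\le d}\langle F\psi_\alpha\rangle_Q\,\psi_\alpha,\qquad
 \|F\|_Q^2=\langle F^2\rangle_Q .
\]
Matrix-valued functions are treated entry by entry.

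Let $A^{(i)}(\eta)=\mathcal A^{(i)}[\exp(b^{(i)}\cdot\eta)]$, and let
$S_\Pi^{(i)}(\eta)$ be its local coarse matrix. Write $\chol$ for the upper
triangular Cholesky factor with positive diagonal. The SC surrogates of
\cite[Section~4.2.2 and Algorithm~1]{TZ} are
\[
 A_P^{(i)}=\big(L_dA^{(i)}(\cdot)\big)(\xi^{(i)}),\quad
 R^{(i)}_{rr}=\big(L_d\chol A_{rr}^{(i)}(\cdot)\big)(\xi^{(i)}),\quad
 Y^{(i)}=\big(L_dS_\Pi^{(i)}(\cdot)^{1/2}\big)(\xi^{(i)}).
\]
They enter the preconditioner through
\begin{equation}\label{eq:SC}
 B^{(i)}_{rr}=R^{(i)T}_{rr}R^{(i)}_{rr},\qquad
 X^{(i)}=-(B^{(i)}_{rr})^{-1}A^{(i)}_{P,rc},\qquad
 S^{(i)}_{\Pi,P}=(Y^{(i)})^2 .
\end{equation}
The matrices $R^{(i)}_{II}$ and $B^{(i)}_{II}$ are obtained in the same way from
$A_{II}^{(i)}(\eta)$. With the SC components listed in \cite[Algorithm~1]{TZ}, the
inexact Schur complement $S_F$ is assembled from
\begin{equation}\label{eq:SF}
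 S_F^{(i)}=A^{(i)}_{P,\Gamma\Gamma}
 -A^{(i)}_{P,\Gamma I}(B^{(i)}_{II})^{-1}A^{(i)}_{P,I\Gamma}.
\end{equation}

The polynomials $p_d=L_de^{\sigma\eta_1/2}$ and $q_d=L_de^{\sigma\eta_1}$ depend on
$\eta_1$ only. We put
\[
 p(x)=p_d(t(x)),\qquad q(x)=q_d(t(x)).
\]
These functions approximate $\kappa^{1/2}$ and $\kappa$. A sample is called
\emph{$d$-regular} if $p$ has no zero in $\overline\Omega$. This is the
nondegeneracy condition mentioned in the introduction. We show below that every
sample is $d$-regular for all large $d$.

\section{Analysis of the stochastic collocation BDDC algorithm}

We consider two regimes. In the first, $d$ is fixed and $N\to\infty$. In the
second,
\begin{equation}\label{eq:range}
 d_0\le d\le\log N ,
\end{equation}
where $d_0$ is a sufficiently large constant, depending on the sample. In
\eqref{eq:range} we have $H\le e^{-d/2}$. In estimates for this regime, $o(1)$
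denotes a quantity that tends to zero as $d\to\infty$, uniformly in $N\ge e^d$, in
the subdomain and in $x$. For example, $Hd^k=o(1)$ for every $k$. We omit the
superscript $(i)$ when only one subdomain is involved.

\subsection{Estimates for the local surrogates}

We use the classical formula \cite[Section~8.22]{Sz}
\begin{equation}\label{eq:szego}
 \psi_k(s)=\Big(\frac2{\pi k}\Big)^{1/4}e^{s^2/4}
 \Big(\cos\big(s\sqrt{k+1/2}-k\pi/2\big)+O(k^{-1/2})\Big),
\end{equation}
which holds uniformly for bounded $s$. In particular, $|\psi_\alpha(y)|\le C$ for
all $\alpha$ and $|y|\le|\xi|$.

\begin{lemma}\label{lem:quad}
The operator $L_d$ reproduces polynomials of total degree at most $d$. Moreover:
\begin{enumerate}
\item[(a)] $|L_dF(y)|\le Cd^{m/2}\|F\|_Q$ for $|y|\le|\xi|$;
\item[(b)] $\langle|\eta|^{2k}\rangle_Q\le2^kk!\,(k+1)^m$ and
$\langle e^{|\eta|^2/4}\rangle_Q\le2^{m/2}$;
\item[(c)] if $|\alpha|=d+1+j$ with $j\ge0$, then $\|\psi_\alpha\|_Q\le3^j$, and
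$\langle\psi_\alpha\psi_\beta\rangle_Q=0$ for $|\beta|\le d-j$.
\end{enumerate}
\end{lemma}
\begin{proof}
The rule is exact up to degree $2d+1$ in each variable. This gives the
reproduction property and the orthogonality in (c). Part (a) follows from the
Cauchy--Schwarz and Bessel inequalities. By the error formula for Gauss
quadrature, the rule does not overestimate any even moment, so (b) follows from
the same bounds for the Gaussian measure.

For the norm in (c), we may assume $Q<\infty$. In one variable, the nodes satisfy
$|s|\le2\sqrt Q$, and $\|\psi_k\|_Q\le1$ for $k\le Q$. The recurrence
$\sqrt{k+1}\,\psi_{k+1}=s\psi_k-\sqrt k\,\psi_{k-1}$ gives
$\|\psi_{k+1}\|_Q\le2\|\psi_k\|_Q+\|\psi_{k-1}\|_Q$ for $k\ge Q$. Hence
$\|\psi_k\|_Q\le3^{(k-Q)_+}$. We multiply over the variables and use
$\sum_\nu(\alpha_\nu-Q)_+\le j$.
\end{proof}

\begin{lemma}\label{lem:first}
Let $\widehat S_\Pi$ be the local coarse matrix of $\Ah$. For all $d\ge1$ and all
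$x$ in the closed subdomain,
\[
 \|A_P-q(x)\Ah\|+\|R_{rr}-p(x)\chol\Ah_{rr}\|+\|Y-p(x)\widehat S_\Pi^{1/2}\|
 \le CHd^{m/2}.
\]
The matrix $Y$ is symmetric and vanishes on $\ker\widehat S_\Pi$.
\end{lemma}
\begin{proof}
Write
\begin{equation}\label{eq:Abar}
 A(\eta)=e^{\sigma\eta_1}\bar A(\eta),\qquad
 \bar A(\eta)=\mathcal A\big[\exp((b-\sigma\eone)\cdot\eta)\big].
\end{equation}
All matrices $S_\Pi(\eta)$ have the same kernel as $\widehat S_\Pi$: the constants
on a floating subdomain, and $\{0\}$ otherwise. This proves the last claim.

Let $F(\eta)$ be one of $A(\eta)$, $\chol A_{rr}(\eta)$ and $S_\Pi(\eta)^{1/2}$,
and let $s$ be $\sigma$, $\sigma/2$ and $\sigma/2$, respectively. We claim that
\[
 \|F(\eta)-e^{s\eta_1}F(0)\|\le CH|\eta|e^{\sigma|\eta|}\qquad(\eta\in\mathbb R^m).
\]
If $H|\eta|\le c$, then $\bar A(\eta)=\Ah+O(H|\eta|)$ by Lemma~\ref{lem:KL}. The
Cholesky factor, the Schur complement, and the square root on the complement of
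the common kernel are locally Lipschitz, and the claim follows. If $H|\eta|>c$, it
follows from $\|F(\eta)\|\le Ce^{\sigma|\eta|}$. Now apply $L_d$ and use
Lemma~\ref{lem:quad}(a) and (b). It remains to replace $\xi_1^{(i)}$ by $t(x)$ in
$p_d$ and $q_d$. By Lemma~\ref{lem:KL}, it suffices that $p_d'$ and $q_d'$ are
bounded on bounded sets, uniformly in $d$. For this, note that the $k$th
coefficient of $L_de^{s\eta_1}$ is at most the $Q$-norm of $e^{s\eta_1}$ minus its
Taylor polynomial of degree $k-1$. By (b), this is at most $C^{k+1}/\sqrt{k!}$.
The bound then follows from $\psi_k'=\sqrt k\,\psi_{k-1}$.
\end{proof}

\begin{lemma}\label{lem:nonzero}
For every $d\ge1$ and every sample, $p\ne0$ and $p^2\ne q$ on a dense open subset
of $\Omega$.
\end{lemma}
\begin{proof}
Let $\mathcal I$ be the polynomial of degree at most $d-1$ that interpolates
$e^{\sigma s/2}$ at the zeros of $\psi_d$. All derivatives of the exponential are
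positive, so $e^{\sigma s/2}-\mathcal I(s)=w(s)\psi_d(s)$ with $w>0$. Therefore
$\langle e^{\sigma s/2}\psi_d\rangle_Q=\langle w\psi_d^2\rangle_Q>0$. Thus $p_d$
has degree exactly $d$, and $p_d^2-q_d$ has degree exactly $2d$. Both polynomials
have finitely many zeros, and the level sets of the nonconstant analytic function
$t$ are closed and nowhere dense.
\end{proof}

The error in Lemma~\ref{lem:first} is too large near the critical degree, where
$\tau_d$ is about $H$. We therefore compare the surrogates with
\[
 A_*=A(\xi^{(i)})=\kappa(x)\Ah+O(H),
\]
which annihilates constants exactly on floating subdomains. With $\tau_d$ as in
\eqref{eq:intro}, define
\[
 \zeta_d(x)=(2/\pi)^{1/4}e^{\sigma^2/2+t(x)^2/4}
 \cos\big(t(x)\sqrt{d+3/2}-(d+1)\pi/2\big).
\]

\begin{lemma}\label{lem:second}
In the range \eqref{eq:range}, for $x$ in the closed subdomain,
\[
 A_P=A_*-\tau_d\big(\zeta_d(x)\Ah+o(1)\big),\qquad
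 B_{rr}=A_{*,rr}+o(\tau_d),\qquad B_{II}=A_{*,II}+o(\tau_d).
\]
Moreover, $p=\kappa^{1/2}+o(1)$ on $\overline\Omega$.
\end{lemma}
\begin{proof}
Put $y=\xi^{(i)}$ and $\omega=\sigma^{d+1}/\sqrt{(d+1)!}=(d+1)^{1/4}\tau_d$.

\emph{The stiffness matrix.} We have, pointwise and in Gaussian $L^2$,
\[
 e^{b\cdot\eta}=\sum_\alpha c_\alpha(b)\psi_\alpha(\eta),\qquad
 c_\alpha(b)=e^{|b|^2/2}\,b^\alpha/\sqrt{\alpha!}.
\]
First let $b=\sigma\eone$. By Lemma~\ref{lem:quad}(c), $L_d\psi_{d+1+j}(\eta_1)$
has at most $j$ nonzero coefficients, each of modulus at most $3^j$. In
particular, $L_d\psi_{d+1}=0$. For $j\ge1$ we have
$\sigma^{d+1+j}/\sqrt{(d+1+j)!}\le\omega\sigma^j/\sqrt{d\,j!}$. Summing over $j$
gives, for bounded $y_1$,
\begin{equation}\label{eq:1d}
 e^{\sigma y_1}-q_d(y_1)=e^{\sigma^2/2}\omega\,\psi_{d+1}(y_1)+O(\omega d^{-1/2}).
\end{equation}
The same formula with $\sigma/2$ in place of $\sigma$ proves the claim about $p$.

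Next let $b=b^{(i)}(x_K)$. The numbers $\sqrt{k!/\alpha!}\,b^\alpha$, $|\alpha|=k$,
are the coordinates of $b^{\otimes k}$ in an orthonormal basis of the symmetric
tensors. Since
$|b^{\otimes k}-(\sigma\eone)^{\otimes k}|\le k\sigma^{k-1}|b-\sigma\eone|$,
Lemma~\ref{lem:KL} gives
\[
 \sum_{|\alpha|=k}|c_\alpha(b)-c_\alpha(\sigma\eone)|
 \le CH(k+1)^{m/2+1}\sigma^k/\sqrt{k!}.
\]
For $|\alpha|=d+1+j$, Lemma~\ref{lem:quad} gives
$|(\psi_\alpha-L_d\psi_\alpha)(y)|\le Cd^{m/2}3^j$. Hence
$(e^{b\cdot\eta}-L_de^{b\cdot\eta})(y)$ differs from \eqref{eq:1d} by
$O(Hd^{m+1}\omega)$. By \eqref{eq:szego} and $y_1=t(x)+O(H)$, it equals
$\tau_d(\zeta_d(x)+o(1))$. Summation over the triangles proves the formula for
$A_P$.

\emph{The Cholesky factors.} Let
$F(\eta)=\chol A_{rr}(\eta)=e^{\sigma\eta_1/2}\chol\bar A_{rr}(\eta)$. The
Cholesky map is holomorphic near $\Ah_{rr}$. By \eqref{eq:Abar}, $F$ is therefore
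holomorphic on a complex ball $|\eta|\le c/H$, and
$\|F(\eta)\|\le Ce^{\sigma|\eta|/2}$ there. Put $k=d+1$ and $\rho=2k/\sigma$, so
that $\rho\le c/H$ for large $d_0$. By Cauchy's estimate, the homogeneous Taylor
term of $F$ of degree $j$ is bounded by $Ce^k(|\eta|/\rho)^j$. Let $E$ be $F$ minus
its Taylor polynomial of degree $d$. For real $\eta$,
\[
 \|E(\eta)\|\le C(e|\eta|/\rho)^k\quad\text{if }|\eta|\le\rho/2,\qquad
 \|E(\eta)\|\le Ce^{2\sigma|\eta|}\quad\text{if }|\eta|>\rho/2 .
\]
The second bound uses $e^k\le e^{\sigma|\eta|}$ and
$\sum_{j\le d}(|\eta|/\rho)^j\le(1+|\eta|/\rho)^k\le e^{\sigma|\eta|/2}$.
Lemma~\ref{lem:quad}(b) and $(e/k)^k\le ek/k!$ now yield
\[
 \|E\|_Q\le C(e/\rho)^k\sqrt{2^kk!\,(k+1)^m}+Ce^{-\rho^2/64}
 \le Cd^{m/2+1}2^{-d/2}\omega .
\]
Also $\|E(y)\|\le C(e|\xi|/\rho)^k\le C2^{-d/2}\omega$. Since $F-L_dF=E-L_dE$, we
obtain
\[
 \|R_{rr}-\chol A_{*,rr}\|\le Cd^{m+1}2^{-d/2}\omega=o(\tau_d).
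\]
This proves the estimate for $B_{rr}$. The proof for $B_{II}$ is the same.
\end{proof}

\subsection{The condition number}

The following property of a subdomain is verified for the SC components in
Lemma~\ref{lem:defect}.

\begin{assumption}\label{ass:A}
$cI\le B^{(i)}_{rr}\le CI$, $\;\|X^{(i)}\|\le C$, and
$\;cS_\Pi^{(i)}\le S_{\Pi,P}^{(i)}\le CS_\Pi^{(i)}$.
\end{assumption}

The next lemma applies to any defined preconditioner of the form in Section~3.
We write $\eps u$ for the nodewise product.

\begin{lemma}\label{lem:matrix}
(a) If Assumption~\ref{ass:A} holds on all subdomains within distance $2H$ of the
support of $u$, then
\begin{equation}\label{eq:epsu}
 \|\eps u\|\le C(|u|_S+|u|_M),\qquad
 \|\eps u\|^2\le C\big(1+\min\{\lmax,\lmin^{-1}\}\big)|u|_S^2 .
\end{equation}
(b) If it holds on all subdomains, then both $\lmax$ and $\lmin^{-1}$ lie between
$c$ and $C(1+N\max|\eps|^2)$.
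\end{lemma}
\begin{proof}
(a) Let $w=u-\Psi u_\Pi$. At an edge node $x$ between two floating subdomains,
\[
 w(x)-\eps(x)u(x)=\sum_{i:\,x\in\partial\Omega^{(i)}}
 D_i(x)\Big(X^{(i)}\big(u(x)\one-u_c^{(i)}\big)\Big)(x).
\]
This is bounded by $C$ times the sum of the two oscillations of $u$. The same
bound holds at the other edge nodes, because there the two oscillations control
all values of $u$ on both subdomains. By \eqref{eq:osc},
\begin{equation}\label{eq:key}
 \|u-\Psi u_\Pi-\eps u\|\le C|u|_S .
\end{equation}
We estimate $w$ in two ways. First, $w^TTw\le C\|w\|^2$, so \eqref{eq:M} gives
$\|w\|^2\le|w|_T|w|_{T^{-1}}\le C\|w\|\,|u|_M$. Thus
\[
 \|w\|\le C|u|_M\le C\lmin^{-1/2}|u|_S .
\]
Second, $|\Psi u_\Pi|_M=|u_\Pi|_{S_{\Pi,P}}\le C|u|_S$. Since $w_\Pi=0$,
\eqref{eq:norms} gives
\[
 \|w\|\le C|w|_S\le C\big(|u|_S+\lmax^{1/2}|\Psi u_\Pi|_M\big)
 \le C(1+\lmax^{1/2})|u|_S .
\]
Together with \eqref{eq:key}, these estimates prove (a).

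(b) Now $cI\le T\le CI$. A vector supported at one edge node has
$|u|_M\asymp|u|_S$, which gives the lower bounds. Put
$\Lambda=1+\sqrt N\max|\eps|$. By \eqref{eq:key} and \eqref{eq:norms},
\begin{equation}\label{eq:Lam}
 \|u-\Psi u_\Pi\|\le C\Lambda|u|_S\qquad\text{for all }u .
\end{equation}
Hence $|u|_M\le C\Lambda|u|_S$ by \eqref{eq:M}. Conversely, let $v=Ju_\Pi$, so that
$|v|_S\le C|u|_M$ by \eqref{eq:osc} and \eqref{eq:M}. Applying \eqref{eq:Lam} to
$v$, we find
\[
 |u|_S\le|v|_S+C\|u-\Psi u_\Pi\|+C\|v-\Psi v_\Pi\|\le C\Lambda|u|_M .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:defect}
Consider the SC components \eqref{eq:SC}. Below, $x$ is an edge node between two
floating subdomains.
\begin{enumerate}
\item[(a)] Fix $d\ge1$ and a compact set in $\overline\Omega$ on which $p\ne0$. For
large $N$, Assumption~\ref{ass:A} holds on the subdomains that meet this set, and
$\eps(x)=1-q(x)/p(x)^2+O(H)$ for $x$ in the set.
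\item[(b)] In the range \eqref{eq:range}, the sample is $d$-regular,
Assumption~\ref{ass:A} holds on all subdomains, and
$\eps(x)=\tau_d\big(\zeta_d(x)/\kappa(x)+o(1)\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In both cases $|p|\asymp1$ and $|q|\le C$ on the set in question; for (b), use
Lemma~\ref{lem:second} and \eqref{eq:1d}. Also, $Hd^{m/2}$ is small.
Lemma~\ref{lem:first} therefore gives the bounds on $B_{rr}$ and $X$. It also gives
$\|Yv\|\asymp\|v\|$ for $v\perp\ker\widehat S_\Pi$, and hence the bounds on $Y^2$.

On a floating subdomain, $\Ah_{rc}\one=-\Ah_{rr}\one$ and
$A_{*,rc}\one=-A_{*,rr}\one$. We insert the expansions into
\[
 \one-X\one=B_{rr}^{-1}(B_{rr}\one+A_{P,rc}\one).
\]
In case (a), Lemma~\ref{lem:first} gives $(1-q/p^2)\one+O(H)$. In case (b),
Lemma~\ref{lem:second} gives
$\tau_d\zeta_dB_{rr}^{-1}\Ah_{rr}\one+o(\tau_d)
=\tau_d(\zeta_d/\kappa)\one+o(\tau_d)$. We evaluate the scalar functions at $x$ in
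both subdomains and average with the weights $D_i(x)$.
\end{proof}

\begin{theorem}\label{thm:cond}
For every sample, the SC preconditioner has the following properties.
\begin{enumerate}
\item[(a)] Fix $d\ge1$. For all large $N$ for which the preconditioner is defined,
\[
 \lmax\ge cN,\qquad\lmin\le C/N,\qquad\cond(M^{-1}S)\ge cN^2 .
\]
If the sample is $d$-regular, the preconditioner is defined for all large $N$, and
$\lmax\asymp\lmin^{-1}\asymp N$.
\item[(b)] For $d_0\le d\le\log N$, the preconditioner is defined, and
\[
 \lmax\asymp\lmin^{-1}\asymp1+N\tau_d^2,\qquad
 \cond(M^{-1}S)\asymp(1+N\tau_d^2)^2,
\]
with constants independent of $d$ and $N$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Lower bound:} Let $u$ consist of the values on $\Gamma$ of a fixed smooth
function $\chi\not\equiv0$, supported in the interior of a closed disc in
$\Omega$. Then $|u|_S\le C$ by \eqref{eq:osc}.

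For (a), use Lemma~\ref{lem:nonzero} to choose the disc so that $p\ne0$ and
$p^2\ne q$ on it. Lemma~\ref{lem:defect}(a) gives $\|\eps u\|^2\ge cN$, and
\eqref{eq:epsu} proves the claim.

For (b), choose the disc so that $\nabla t\ne0$ on it. The function
$(\chi\zeta_d/\kappa)^2$ has Lipschitz constant $O(\sqrt d)$, and there are
$2(n-1)$ edge nodes per subdomain. Lemma~\ref{lem:defect}(b) therefore gives
\[
 \frac{\|\eps u\|^2}{N\tau_d^2}
 =2(n-1)\int_\Omega(\chi\zeta_d/\kappa)^2\,dx+o(1).
\]
Write $\cos^2\phi=(1+\cos2\phi)/2$ in $\zeta_d^2$. Since $\nabla t\ne0$, one
integration by parts shows that the oscillating term contributes $O(d^{-1/2})$.
The other term is a positive constant. Hence $\|\eps u\|^2\ge cN\tau_d^2$. Now use
\eqref{eq:epsu} and the lower bound in Lemma~\ref{lem:matrix}(b).

\textbf{Upper bound:} For a $d$-regular sample in (a), and always in (b),
Lemma~\ref{lem:defect} gives Assumption~\ref{ass:A} on all subdomains. In
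particular, the preconditioner is defined. It also gives $\max|\eps|\le C$ in (a)
and $\max|\eps|\le C\tau_d$ in (b). Lemma~\ref{lem:matrix}(b) completes the proof.
\end{proof}

For large $N$, define the critical degree
\[
 d^*(N)=1+\max\{d:\ N\tau_d^2>1\}.
\]
Since $\log\tau_d^{-2}\sim d\log d$, we have $d^*(N)\sim\log N/\log\log N$.

\begin{coro}\label{cor:degree}
For every sample and all large $N$,
\[
 \cond(M^{-1}S)\le C\quad\text{if }d^*\le d\le\log N,\qquad
 \cond(M^{-1}S)\ge c\,(d^*)^2\quad\text{if }1\le d\le d^*-2,
\]
the latter whenever the preconditioner is defined. If
$d\sim\gamma\log N/\log\log N$ with $0<\gamma\le1$, then
$\cond(M^{-1}S)=N^{2-2\gamma+o(1)}$.
\end{coro}
\begin{proof}
We may take $d_0\ge\sigma^2$, so that $\tau_d$ decreases for $d\ge d_0$. For
$d_0\le d\le d^*-2$,
\[
 N\tau_d^2\ge N\tau_{d^*-2}^2\ge(d^*/\sigma^2)\,N\tau_{d^*-1}^2>d^*/\sigma^2 .
\]
In the last statement, $N\tau_d^2=N^{1-\gamma+o(1)}$. Apply
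Theorem~\ref{thm:cond}(b), and part (a) for the finitely many $d<d_0$.
\end{proof}

The defect is the only obstruction for regular samples, and it can be removed
online.

\begin{coro}\label{cor:repair}
Fix $d\ge1$ and a $d$-regular sample. On each floating subdomain, replace
$X^{(i)}$ by
\[
 X^{(i)}+\tfrac14\big(\one-X^{(i)}\one\big)\one^T .
\]
Then $\cond(M^{-1}S)\le C$ for all large $N$.
\end{coro}
\begin{proof}
A floating subdomain has four cross points, so the new matrix maps $\one$ to
$\one$, and $\eps=0$. Assumption~\ref{ass:A} still holds, and
Lemma~\ref{lem:matrix}(b) applies.
\end{proof}

\begin{remark}\label{rem:SG}
The mean-based preconditioner satisfies Assumption~\ref{ass:A} with $\eps=0$, so its
condition number is bounded in $N$ for each sample. The SG construction also has
$\eps=0$. There $X$ is the Galerkin solution of $A_{rr}(\eta)X=-A_{rc}(\eta)$, and
uniqueness gives $X\one=\one$ on floating subdomains. Our lower bounds therefore do
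not apply to SG.
\end{remark}

\subsection{The number of CG iterations}

We first show that a residual polynomial gains nothing, at a fixed tolerance, by
crowding its zeros near the origin.

\begin{lemma}\label{lem:poly}
Let $0<\delta<1$ and $K=1+\log(2/\delta)$. Let $P(z)=\prod_{i=1}^k(1-z/z_i)$ with
$0<z_0\le z_1\le\dots\le z_k$. There is a polynomial
$\widehat P(z)=\prod_{i=1}^{\hat k}(1-z/\hat z_i)$ with $\hat k\le k$ such that
\[
 |\widehat P|\le\max\{|P|,\delta\}\ \text{ on }[z_0,\infty),\qquad
 \hat z_i\ge z_0\,i^2/(36K^2).
\]
\end{lemma}
\begin{proof}
Let $j\ge1$ be the largest index with $j\ge6K\sqrt{z_j/z_0}$. If there is none,
take $\widehat P=P$. Otherwise put $\nu=\lceil K\sqrt{z_j/z_0}\,\rceil$, so that
$\nu\le2K\sqrt{z_j/z_0}$ and $3\nu\le j$. Let $U$ be the Chebyshev polynomial of
degree $\nu$ for $[z_0,2z_j]$, normalized by $U(0)=1$, and set
\[
 \widehat P(z)=U(z)\Big(1-\frac z{2z_j}\Big)^{2\nu}\prod_{i>j}\Big(1-\frac z{z_i}\Big).
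\]
On $[z_0,2z_j]$ we have $|U|\le2\exp(-2\nu\sqrt{z_0/(2z_j)})\le\delta$, and the
other factors have modulus at most one. For $z=sz_j$ with $s\ge2$, the Chebyshev
argument $(2z-2z_j-z_0)/(2z_j-z_0)$ lies in $[1,2(s-1)]$. Hence
$|U(z)|\le(4(s-1))^\nu$, and
\[
 |U(z)|\,|1-s/2|^{2\nu}\le(s-1)^{3\nu}\le(s-1)^j\le\prod_{i\le j}|1-z/z_i| .
\]
This proves the first property.

The $i$th zero of $U$ is at least $z_j\sin^2((2i-1)\pi/(4\nu))\ge z_ji^2/(4\nu^2)$.
List these zeros first, and the $2\nu$ zeros at $2z_j$ next. Then
$\hat z_i\ge z_ji^2/(9\nu^2)\ge z_0i^2/(36K^2)$ for $i\le3\nu$. The remaining zeros
satisfy the bound by the choice of $j$, because their indices have not increased.
\end{proof}

For the rest of this subsection, fix $d\ge1$, a $d$-regular sample, and a load $f$
that vanishes on a nonempty open subset of $\Omega$. Constants may depend on $f$.
By Lemma~\ref{lem:nonzero}, there are discs $\cB_j$ with a common center $x_0$ and
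radii $j\rho$, $j=1,2,3$, such that $f=0$ and $p^2\ne q$ in a neighborhood of
$\overline{\cB_3}\subset\Omega$. Let $\|\cdot\|_{\cB_j}$ be the Euclidean norm over
the interface nodes in $\cB_j$. The operator $M^{-1}S$ is not local, and we replace
it by
\[
 Z=G^{-1}S,\qquad G=S+M .
\]

\begin{lemma}\label{lem:prop}
There is $\mu>0$ such that, for large $N$, the solution $u$ of
\eqref{eq:interface} satisfies
\[
 \|Z^ju\|_{\cB_1}\le C\,3^je^{-\mu\rho/H}|u|_S\qquad\text{for all }j\ge1 .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:defect}(a), $|\eps|\ge c$ at the edge nodes in a neighborhood of
$\overline{\cB_3}$. The value at a cross point differs from that at an adjacent
edge node by at most an oscillation. Thus \eqref{eq:epsu}, \eqref{eq:osc} and
\eqref{eq:norms} give
\begin{equation}\label{eq:mass}
 \|v\|_{\cB_3}\le C|v|_G,\qquad\|v\|\le CH^{-1}|v|_G\qquad\text{for all }v .
\end{equation}
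The matrices $S$, $S_{\Pi,P}$, $\Psi$ and $T$ have bounded entries and couple only
nodes at distance $O(H)$. Since $cI\le T\le CI$, a Neumann series shows that the
entries of $T^{-1}$ decay exponentially; see also \cite{DMS}. By \eqref{eq:M},
there is $\beta>0$ such that
\[
 |S_{xx'}|+|G_{xx'}|\le Ce^{-\beta|x-x'|/H}.
\]

Let $\phi(x)=(2\rho-|x-x_0|)_+$ and $W=\operatorname{diag}(e^{\mu\phi(x)/H})$, where
$0<\mu\le\beta/4$. Let $E$ be either $WSW^{-1}-S$ or $WGW^{-1}-G$. Then
$|E_{xx'}|\le C\mu e^{-\beta|x-x'|/(2H)}$. A nonzero entry has one of its nodes in
$\cB_2$. If the other node is outside $\cB_3$, then $|x-x'|\ge\rho$. The Schur test
and \eqref{eq:mass} give
\[
 |v^TEw|\le C\mu\big(\|v\|_{\cB_3}\|w\|_{\cB_3}
 +e^{-\beta\rho/(4H)}\|v\|\,\|w\|\big)\le C\mu\,|v|_G|w|_G .
\]
Fix $\mu$ so that the last constant $C\mu$ is at most $1/2$. Since $S\le G$, the
matrix
\[
 WZW^{-1}=(WGW^{-1})^{-1}(WSW^{-1})
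\]
has operator norm at most $2\cdot\frac32=3$ with respect to $|\cdot|_G$.

For large $N$, the vector $g$ vanishes on $\cB_2$, so $Wg=g$. Therefore
$WZu=(WGW^{-1})^{-1}g$, and $|WZu|_G\le2|g|_{G^{-1}}\le2|u|_S$. It follows that
$|WZ^ju|_G\le3^j|u|_S$ for $j\ge1$. Finally, use \eqref{eq:mass} and $\phi\ge\rho$
on $\cB_1$.
\end{proof}

\begin{theorem}\label{thm:cg}
Fix $d\ge1$ and a $d$-regular sample. Let $f\in L^2(\Omega)$ be nonnegative and
nonzero, and let it vanish on a nonempty open subset of $\Omega$. Let $u_k$ be the
SC-preconditioned CG iterates for \eqref{eq:interface}, in exact arithmetic and
with $u_0=0$. There is $c>0$ such that, for all large $N$ and all $k\le c\sqrt N$,
\[
 |u-u_k|_S\ge c|u|_S\qquad\text{and}\qquad\|g-Su_k\|\ge c\|g\| .
\]
On the other hand, for any load and $0<\delta<1$, at most $CN^{2/3}\log(2/\delta)$
steps give $|u-u_k|_S\le\delta|u|_S$.
\end{theorem}
\begin{proof}
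\textbf{Lower bound:} The finite element solutions $u_h$ converge in
$H^1_0(\Omega)$ to the solution of \eqref{eq:pde}, which is positive by the strong
maximum principle. On each subdomain,
\[
 \|u_h\|^2_{L^2(\Omega^{(i)})}\le CH^2\Big(\sum_{x\in\Gamma\cap\partial\Omega^{(i)}}u(x)^2
 +|u_h|^2_{H^1(\Omega^{(i)})}\Big).
\]
Summation over the subdomains inside $\cB_1$ shows that $H\|u\|_{\cB_1}\ge c$. Also
$|u|_S\le C|u_h|_{H^1}\le C$. With \eqref{eq:norms}, we obtain $c_0>0$ such that
\begin{equation}\label{eq:c0}
 |u|_S\asymp1,\qquad H\|u\|_{\cB_1}\ge c_0|u|_S .
\end{equation}

The CG error is $u-u_k=\prod_i(I-M^{-1}S/\vartheta_i)\,u$, with at most $k$ Ritz
values $\vartheta_i\ge\lmin$. The matrices $M^{-1}S$ and $Z$ share an
$S$-orthogonal eigenbasis, and their eigenvalues are related by
$z=\lambda/(1+\lambda)$. Put $z_i=\vartheta_i/(1+\vartheta_i)$ and
$P(z)=\prod_i(1-z/z_i)$. The identity
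\[
 1-\frac z{z_i}=\frac{1-\lambda/\vartheta_i}{1+\lambda}
\]
shows that $|P(Z)u|_S\le|u-u_k|_S$. By Theorem~\ref{thm:cond}(a), the spectrum of
$Z$ and all $z_i$ are at least $z_0=\lmin/(1+\lmin)\ge cH^2$.

Suppose that $|u-u_k|_S\le\delta|u|_S$, and take $\widehat P$ from
Lemma~\ref{lem:poly}. Then $|\widehat P(Z)u|_S\le\sqrt2\,\delta|u|_S$. Expand
$\widehat P(Z)u-u$ in positive powers of $Z$. By \eqref{eq:c0}, \eqref{eq:norms}
and Lemma~\ref{lem:prop},
\begin{equation}\label{eq:contra}
 c_0\le C_0\delta+Ce^{-\mu\rho/H}\prod_{i\le\hat k}(1+3/\hat z_i),
\end{equation}
where $C_0$ does not depend on $\delta$. Fix $\delta=\min\{1/2,\,c_0/(2C_0)\}$.
The bound on $\hat z_i$ gives
\[
 \log\prod_{i\le\hat k}(1+3/\hat z_i)
 \le\sum_{i\le k}\log\Big(1+\frac{C}{(iH)^2}\Big)
 \le\frac1H\int_0^{kH}\log\Big(1+\frac C{s^2}\Big)ds .
\]
If $kH$ is below a small constant, the right side is at most $\mu\rho/(2H)$. Then
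\eqref{eq:contra} fails for small $H$, which proves the bound on the error. The
bound on the residual follows from $\|g-Su_k\|\ge cH|u-u_k|_S$, from
$\|g\|\le CH\|f\|_{L^2}$, and from \eqref{eq:c0}.

\textbf{Upper bound:} By \eqref{eq:M} and \eqref{eq:norms},
$|v|_S\le C(|v|_M+\|v_\Pi\|)$ for all $v$. By \eqref{eq:osc}, $|v|_M^2$ dominates
the five-point energy of $v_\Pi$ on the coarse grid, whose $j$th smallest
eigenvalue is at least $cj/N$. The min--max principle shows that the $j$th largest
eigenvalue of $M^{-1}S$ is at most $CN/j$, for $j\le|\Pi|$. Take the residual
polynomial with zeros at the $j-1$ largest eigenvalues, and multiply it by a
Chebyshev polynomial for the remaining interval. The ratio of the endpoints of
that interval is at most $CN^2/j$. Thus degree $j+CNj^{-1/2}\log(2/\delta)$
suffices, and we choose $j=\lceil N^{2/3}\rceil$.
\end{proof}

Theorem~\ref{thm:cg} does not determine the exact exponent of the iteration count,
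which lies between $1/2$ and $2/3$.

\subsection{The inexact Schur complement}

The truncation error enters $S_F$ linearly and with a changing sign, so a higher
degree is required.

\begin{theorem}\label{thm:schur}
For every sample and $d_0\le d\le\log N$, the matrix $S_F$ assembled from
\eqref{eq:SF} is positive definite if $N\tau_d\le c$, and indefinite if
$N\tau_d\ge Cd$. In particular, if $d\sim\gamma\log N/\log\log N$, then for large
$N$ it is positive definite when $\gamma>2$ and indefinite when $0<\gamma<2$.
Moreover,
\[
 \lim_{d\to\infty}\ \liminf_{N\to\infty}\ \mathbb P(S_F\text{ is indefinite})=1 .
\]
\end{theorem}
\begin{proof}
Let $S_*$ be assembled from the Schur complements $S_*^{(i)}$ of the $A_*^{(i)}$.
It is spectrally equivalent to $S$. We have
$A_{*,II}^{-1}A_{*,I\Gamma}=\Ah_{II}^{-1}\Ah_{I\Gamma}+O(H)$, so
Lemma~\ref{lem:second} gives
\[
 S_F^{(i)}=S_*^{(i)}+\tau_d\big(\zeta_d(x_i)E^{(i)}+o(1)\big),\qquad
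 E^{(i)}=2\Ah_{\Gamma I}\Ah_{II}^{-1}\Ah_{I\Gamma}-\Ah_{\Gamma\Gamma},
\]
where $x_i$ is the center of $\Omega^{(i)}$. Hence $\|S_F-S_*\|\le C\tau_d$. Since
$S_*\ge cH^2I$, the first claim follows. The diagonal entries of $S_F$ are at least
$c-C\tau_d>0$, so for the second claim it suffices to find a negative direction.

On a floating subdomain, the Schur complement of $\Ah$ annihilates constants.
Therefore
\[
 \one^TE^{(i)}\one=\one^T\Ah_{\Gamma\Gamma}\one=4(n-1)>0 .
\]
Fix a closed segment in $\Omega$ on which $t$ is not constant. For large $d$, the
cosine in $\zeta_d$ equals $-1$ at some point $\bar x$ of this segment. Since $t$
is Lipschitz, $\zeta_d\le-c$ on a disc in $\Omega$ with center $\bar x$ and radius
$2\rho$, where $\rho=c/\sqrt d$. Let $\chi$ be a fixed smooth function that is
supported in the unit disc and equals one near the origin. Put
$v(x)=\chi((x-\bar x)/\rho)$. Its support meets $O(\rho^2N)$ subdomains, all
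floating, and on each of them $v=v(x_i)\one+O(H/\rho)$, where $H/\rho=o(1)$. Thus
$|v|_{S_*}^2\le C$, and
\[
 v^TS_Fv\le C+\tau_d\Big(4(n-1)\sum_i\zeta_d(x_i)v(x_i)^2+o(\rho^2N)\Big)
 \le C-c\,N\tau_d/d .
\]
This proves the second claim. The statement about $\gamma$ follows from
$N\tau_d=N^{1-\gamma/2+o(1)}$.

Finally, let $\mathcal E_d$ be the event that $S_F$ is indefinite for all large $N$
at degree $d$. Every sample lies in $\mathcal E_d$ for all large $d$, so
$\mathbb P(\mathcal E_d)\to1$. Fatou's lemma gives the last statement.
\end{proof}

Theorem~\ref{thm:schur} concerns the form \eqref{eq:SF}. It does not apply if one
expands a square root of the whole local Schur complement, as in \cite{RLCM}.

\section{Comparison with numerical experiments}

We report no new computations, and the proofs do not use the following data.
Table~\ref{tab} lists mean condition numbers from \cite[Table~1]{TZ}, together with
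their excess over exact BDDC. For $N\ge64$, the SC excess is close to
$2.6\times10^{-3}N$, while the SG excess stays near $0.1$. This is consistent with
the onset of the growth in \eqref{eq:intro} and with Remark~\ref{rem:SG}.

\begin{table}[ht]
\caption{Data from \cite[Table~1]{TZ} for $H/h=8$, $\sigma^2=0.5$, $l=1$, $d=4$ and
$m=3$.}\label{tab}
\begin{center}
\begin{tabular}{|c||c|c|c||c|c|}\hline
$N$ & Exact & SC & SG & SC excess & SG excess\\\hline
16 & 2.22 & 2.29 & 2.42 & 0.07 & 0.20\\
64 & 2.45 & 2.62 & 2.54 & 0.17 & 0.09\\
144 & 2.50 & 2.85 & 2.58 & 0.35 & 0.08\\
256 & 2.49 & 3.15 & 2.59 & 0.66 & 0.10\\\hline
\end{tabular}
\end{center}
\end{table}

The estimate also suggests why $d\ge5$ appeared scalable. For $\sigma^2=0.5$ and
$d=4,5,6$, the scale $\tau_d^{-2}$ is about $8.6\times10^3$, $1.1\times10^5$ and
$1.7\times10^6$, far above $N=256$. For $\sigma^2=1$, it drops to about $270$,
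$1.8\times10^3$ and $1.3\times10^4$. These numbers are only indicative, since $d_0$
and the constants in Theorem~\ref{thm:cond} depend on the sample.

\end{document}
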